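# How Well Can Two Models of Learning in Games Be Told Apart?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exponential fictitious play and a suitably perturbed reinforcement model have the same expected motion up to speed. This paper asks how well any statistical test can separate them. In every two-player game with positive payoffs, and without forgetting, the sum of a test's two error probabilities falls no faster than a power of the number of rounds. The exact power is found for almost every game when the speeds of the models are bounded apart, and for rescaled zero sum games at any constant speed. When the speeds are bounded apart, playing two games with no common logit equilibrium in succession makes the error exponentially small. Finally, take any smooth rule for updating mixed strategies, with a small initial step. Some experiment separates it from exponential fictitious play at an exponential rate if and only if their expected motions differ at some strategy that fictitious play can use.

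Journal of Economic Literature classification numbers: C12, C72, C92, D83.

Keywords: Games, Reinforcement Learning, Fictitious Play, Hypothesis Testing.

## 1 Introduction

Can an experimenter find out how her subjects learn? Erev and Roth (1998) and Camerer and Ho (1999) fit reinforcement and belief-based models to laboratory data and reach different verdicts. Hopkins (1999) offers an explanation. He constructs a reinforcement model whose expected motion is that of exponential fictitious play, run at another speed. He infers that tests will have low power in the usual games, and that what they detect is speed and not the use of information. He closes by asking for games in which the two models can really be tested.

Expected motion alone does not settle these questions. An experimenter sees every choice, and two processes with the same drift may have mutually singular laws. What matters is the least error attainable by any test after $n$ rounds. This paper studies that quantity, measuring error as the sum of the probabilities of the two wrong verdicts. Payoffs are positive throughout, and there is no forgetting unless stated. There are three main findings.

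First, no single two-player game gives an exponentially accurate test. In each, the error is at least $cn^{-C}$, even if learning typically cycles. For almost every game the error is $n^{-\kappa+o(1)}$, provided the speeds are bounded apart. The exponent $\kappa>0$ is computed from eigenvalues at the logit equilibria, unstable ones included. The formula also holds at equal speeds in rescaled zero sum games, so speed is not the only thing that can be detected. There is a parallel result for slight forgetting when the equilibrium is unique.

Second, two games are enough. If the speeds are bounded apart and the games share no logit equilibrium, a switch from one to the other halfway through the session makes the error exponentially small.

Third, expected motion is exactly what can be tested at an exponential rate. Let the experimenter vary payoffs as she likes within a fixed range, and consider a smooth rule for updating mixed strategies. If its expected motion differs from that of exponential fictitious play at a strategy the latter can use, one change of payoffs separates the two exponentially. If not, and the initial step is small, no design does better than a power of $n$. In a natural family of such rules, the weight on forgone payoffs cannot be estimated at a rate faster than $1/\sqrt{\log n}$.

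Earlier work on this problem examines particular procedures. Feltovich (2000) finds that the two kinds of model make similar predictions in his experiment, and Salmon (2001) finds by simulation that standard methods often fail to recover the true model. Cabrales and García-Fontes (2000) and Ichimura and Bracht (2001) study identification and estimation, and Wilcox (2006) studies the bias caused by heterogeneity. The closest mathematical result known to me is that of Bercu and Laulin (2021). They prove local asymptotic normality at rate $\sqrt{\log n}$ for the diffusive elephant random walk, a linear process in one dimension. Here the processes are nonlinear, may have many equilibria and need not converge.

The proofs borrow several ideas. The passage from Hellinger sums to errors goes back to Chernoff (1952). Riccati equations for exponential-quadratic functionals appear in Jacobson (1973). The reduction to a quadratic problem at each rest point resembles the harmonic approximation of Simon (1983). The use of subsolutions is in the spirit of Dupuis and Wang (2007), and the function in Lemma 5 is a Lyapunov function for detectability of the kind introduced by Sontag and Wang (1997).

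Section 2 sets out the models. Section 3 states the results for a single game, and Section 4 derives them from bounds on Hellinger sums. Section 5 adds forgetting. Section 6 treats experiments in which payoffs change, and Section 7 concludes.

## 2 Two Models and a Testing Problem

Two players have $N,M\ge2$ actions and payoff matrices $A$ and $B$, of sizes $N\times M$ and $M\times N$, with positive entries. Fix a noise level $\lambda>0$, put $\beta=1/\lambda$, and write
$$L_i(s)=\frac{e^{\beta s_i}}{\sum_k e^{\beta s_k}},\qquad R(x)=\operatorname{diag}(x)-xx^T .$$

In period $n$ an outcome $\omega=(i,j)$ is observed, and both models update with step $\gamma=\gamma_n$. A superscript $+$ marks an updated value. Without forgetting, $\gamma_n=1/(n+n_0)$ for some $n_0>0$, and we set $\rho=1$. With forgetting, $\gamma_n=1-\delta$ and $\rho=0$. In both cases $1/\gamma_n-1/\gamma_{n-1}=\rho$. Let $\tau_n=\gamma_1+\dots+\gamma_n$.

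Under *exponential fictitious play*, beliefs $b=(u,v)$ and strategies $S=(X,Y)$ obey
$$u^+=u+\gamma(e_i-u),\quad v^+=v+\gamma(e_j-v),\quad X=L(Av),\quad Y=L(Bu).\tag{1}$$

Under *perturbed reinforcement learning*, the strategies $\sigma=(x,y)$ are proportional to positive propensities. The first player adds $r^A=A_{ij}-\lambda\log x_i$ to the propensity of the action she took. This is rule (24) of Hopkins (1999). If $m^A$ is the sum of her propensities multiplied by the latest step, then
$$x^+=\frac{(1-\gamma)m^Ax+\gamma r^Ae_i}{(1-\gamma)m^A+\gamma r^A},\qquad (m^A)^+=(1-\gamma)m^A+\gamma r^A .\tag{2}$$
The second player does likewise. With *rebalancing*, the second equation is dropped and $m^A=m^B=m$ is a constant. Hopkins takes $m=1$.

Feed the same history to both models. The joint state is $w=(b,\sigma,m^A,m^B)$, with the last two coordinates omitted under rebalancing. Its initial value $w_0$ is arbitrary but fixed. The models give the next outcome the probabilities
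$$p_\omega=X_iY_j,\qquad q_\omega=x_iy_j .$$
Let $P_n$ and $Q_n$ be the resulting laws of the first $n$ outcomes. The least possible sum of the two error probabilities is attained by the likelihood ratio test and equals
$$\mathrm{Err}_n=\sum_{\text{histories}}\min(P_n,Q_n).$$
Parameters are treated as known. Lower bounds on $\mathrm{Err}_n$ therefore apply also when they must be estimated.

Put $d=\sigma-S$ and
$$f(x,y)=\big(R(x)(\beta Ay-\log x),\;R(y)(\beta Bx-\log y)\big).$$
Hopkins's comparison of expected motions takes the form
$$E_q[S^+-S]=\gamma\big(f(S)+O(|d|+\gamma)\big),\qquad E_q[\sigma^+-\sigma]=\gamma\big(\mu f(S)+O(|d|+\gamma)\big),\tag{3}$$
as is checked in the Appendix. Here $\mu$ multiplies the two players' coordinates by the relative speeds $\lambda/m^A$ and $\lambda/m^B$.

A *logit equilibrium* is a fixed point $\hat b=(\hat x,\hat y)$ of $b\mapsto S(b)$, or equivalently an interior zero of $f$. One always exists. Let $\bar r^A(x,y)=x\cdot(Ay-\lambda\log x)$, and define $\bar r^B$ similarly. Each logit equilibrium gives a rest point
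$$\hat w=(\hat b,\hat b,\bar r^A(\hat b),\bar r^B(\hat b))$$
common to both models. Let $\mathcal E$ be the set of these points.

The game is *regular* if $b-S(b)$ has a nonsingular derivative at each of its zeros. All derivatives are taken within the affine hull of the state space. In a regular game $\mathcal E$ is finite. For each $\lambda$ almost every game is regular, by Sard's theorem applied to the addition of constants to the rows of $A$ and $B$.

## 3 Testing with a Single Game

**Proposition 1** *Suppose there is no forgetting. In every game, with or without rebalancing, there are $c,C>0$ such that $\mathrm{Err}_n\ge cn^{-C}$ for all $n$.*

The proof is in Section 4. The exact rate needs a further hypothesis. Recall that a game is rescaled zero sum if, for some $\alpha>0$, we have $\zeta\cdot A\eta+\alpha\,\eta\cdot B\zeta=0$ whenever the entries of $\zeta$ and of $\eta$ sum to zero (Hofbauer and Sigmund, 1998).

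**Assumption A** The game is regular, and one of the following holds.

1. There is rebalancing, and $m\ne\lambda$.
2. There is no rebalancing, and every payoff exceeds $\lambda$.
3. There is rebalancing, and the game is rescaled zero sum.

Cases 1 and 2 are what is meant by speeds being bounded apart. Case 3 allows equal speeds.

Fix $\hat w\in\mathcal E$ and $\theta\in(0,1)$. Near $\hat w$, write (1) and (2) as $w^+=w+\gamma G_\omega(w)+O(\gamma^2)$. Define three matrices, all evaluated at $\hat w$:
$$\Gamma=\sum_\omega p_\omega G_\omega G_\omega^T,\qquad I=\sum_\omega\frac{\nabla(p_\omega-q_\omega)\nabla(p_\omega-q_\omega)^T}{p_\omega},$$
$$J=\frac{\partial}{\partial w}\sum_\omega\big(\theta p_\omega+(1-\theta)q_\omega\big)G_\omega+\frac\rho2\,\mathrm{Id}.$$
They describe the noise, the information in one observation, and the drift. Let $\nu_1,\nu_2,\dots$ be the eigenvalues of
$$\begin{pmatrix}J&-\Gamma\\-\theta(1-\theta)I&-J^T\end{pmatrix},\tag{4}$$
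and put
$$\kappa(\hat w,\theta)=\frac12\operatorname{tr}J+\frac14\sum_k|\operatorname{Re}\nu_k|,\qquad \kappa=\min_{\hat w\in\mathcal E}\ \sup_{0<\theta<1}\kappa(\hat w,\theta).\tag{5}$$

**Proposition 2** *Suppose there is no forgetting and Assumption A holds. Then $0<\kappa<\infty$ and, from every initial state,*
$$\mathrm{Err}_n=n^{-\kappa+o(1)}.$$
*If the logit equilibrium is unique and $k$ independent pairs are observed, the least error is $n^{-k\kappa+o(1)}$.*

This too is proved in Section 4. With a unique equilibrium, doubling the number of pairs is asymptotically worth as much as squaring the number of rounds.

The minimum in (5) includes unstable equilibria. Histories that stay away from equilibrium are very informative. But both models linger near each equilibrium with a probability that is only polynomially small, and such histories determine the error.

There is a second description of the exponent. For symmetric $\Pi$, let
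$$\operatorname{Ric}(\Pi)=\theta(1-\theta)I+J^T\Pi+\Pi J-\Pi\Gamma\Pi .$$
Call a matrix stable if all its eigenvalues have negative real part.

**Lemma 1** *(a) In every game there is a positive definite $\Pi$ with $\operatorname{Ric}(\Pi)$ negative definite. (b) Under Assumption A, the equation $\operatorname{Ric}(\Pi)=0$ has a unique positive semidefinite solution $\Pi^*$, and $J-\Gamma\Pi^*$ is stable. Moreover $\kappa(\hat w,\theta)=\frac12\operatorname{tr}(\Gamma\Pi^*)$, and this is positive and differentiable in $\theta$.*

**Proof:** In the Appendix. ∎

In case (b), let $\Psi$ be the positive definite solution of $(J-\Gamma\Pi^*)^T\Psi+\Psi(J-\Gamma\Pi^*)=-\mathrm{Id}$. Then
$$\operatorname{Ric}(\Pi^*+t\Psi)=-t\,\mathrm{Id}-t^2\Psi\Gamma\Psi .\tag{6}$$
This is negative definite for $t>0$ and positive definite for small $t<0$.

For an example, take matching pennies with payoffs $\bar a\pm\frac14$. Let $\beta=5$, rebalance with $m=1$, and choose $\bar a=0.8-0.2\log2$. Use the complex coordinates $b=(u_1-u_2)+\mathrm i(v_1-v_2)$, and similarly for $S$ and $\sigma$. To first order, $S=-1.25\,\mathrm i\,b$.

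The plane $\sigma=(0.8-0.25\,\mathrm i)b$ contains every $G_\omega(\hat w)$ and is invariant under $J$, so the Riccati equation may be restricted to it. There $\Gamma=\mathrm{Id}$ and $I=1.64\,\mathrm{Id}$, while $J$ is multiplication by a complex number with real part $j=\rho/2-0.2-0.8\theta$. Hence
$$\kappa(\hat w,\theta)=j+\sqrt{j^2+1.64\,\theta(1-\theta)} .$$
Without forgetting this gives $\kappa\approx0.672$.

## 4 Bounds on Hellinger Sums

Let $T_n=P_n^\theta Q_n^{1-\theta}$, regarded as a measure on histories. Lemmas 2 and 3 hold without forgetting. They also hold with forgetting for all $\delta$ close enough to one, and the constants may then depend on $\delta$.

**Lemma 2** *Let $\Pi$ be positive definite, with $\operatorname{Ric}(\Pi)$ negative definite at $\hat w$. For each $\varepsilon>0$ and each neighbourhood $U$ of $\hat w$, there are $n_1$ and $c>0$ such that for all $n\ge n_1$,*
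$$T_n\{w_k\in U\text{ for }n_1\le k\le n\}\ge c\exp\big(-(\tfrac12\operatorname{tr}(\Gamma\Pi)+\varepsilon)\tau_n\big).$$

In a regular game, choose a radius $r_0>0$ so small that the sets $U(\hat w)=\{w:|b-\hat b|\le r_0\}$ are disjoint. Let $\kappa_\theta(w)$ equal $\kappa(\hat w,\theta)$ on $U(\hat w)$, and let it equal the largest of these numbers elsewhere. Put
$$\Delta(w)=\min\{\operatorname{dist}(w,\mathcal E)^2,1\}.$$

**Lemma 3** *Under Assumption A, for each $\theta$ and $\varepsilon>0$ there are $c,C>0$ such that for all $n$,*
$$\sum_{\text{histories}}T_n\exp\sum_{k=1}^n\Big(c\Delta(w_{k-1})+\gamma_k\big(\kappa_\theta(w_{k-1})-\varepsilon\big)\Big)\le C .$$

**Lemma 4** *Let $P_n,Q_n$ be strictly positive measures on finite sets, and let $\tau_n\to\infty$. Suppose that $\sum P_n^\theta Q_n^{1-\theta}=e^{-(k(\theta)+o(1))\tau_n}$ for each $\theta\in(0,1)$, where $k$ is differentiable. Then $\sum\min(P_n,Q_n)=e^{-(\sup k+o(1))\tau_n}$.*

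These lemmas are proved in the Appendix.

**Proof of Proposition 1:** Apply Lemmas 1(a) and 2 with $\theta=\frac12$. Then use the Cauchy–Schwarz inequality in the form
$$\Big(\sum\sqrt{P_nQ_n}\Big)^2\le2\,\mathrm{Err}_n.\tag{7}$$
∎

**Proof of Proposition 2:** Put $n_*=\lceil(\log n)^2\rceil$. Let $\mathcal A(\hat w)$ be the set of histories for which $w_{n_*},\dots,w_{n-1}$ avoid every $U(\hat w')$ with $\hat w'\ne\hat w$.

On a history that lies in none of these sets, beliefs travel from one $U(\hat w)$ to another in steps of size $O(1/n_*)$. Hence $\sum_k\Delta(w_{k-1})\ge cn_*$. By Lemma 3 and the inequality $\min(P_n,Q_n)\le T_n$, such histories contribute less than any power of $n$ to the error.

On $\mathcal A(\hat w)$ we have $\kappa_\theta(w_{k-1})\ge\kappa(\hat w,\theta)$ for $k>n_*$. Since $\tau_{n_*}=o(\log n)$, Lemma 3 gives
$$T_n(\mathcal A(\hat w))\le n^{-\kappa(\hat w,\theta)+o(1)}.$$
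Lemma 2, with $\Pi=\Pi^*+t\Psi$ and $t\downarrow0$, gives the reverse inequality. By Lemma 4, the contribution of $\mathcal A(\hat w)$ to the error is $n^{-\sup_\theta\kappa(\hat w,\theta)+o(1)}$. The largest of these finitely many contributions gives (5).

The exponent is positive by Lemma 1 and finite by Proposition 1. If the equilibrium is unique, $\mathcal A(\hat w)$ contains all histories. Hellinger sums multiply over independent pairs, so Lemma 4 gives the last claim. ∎

## 5 Forgetting

With forgetting the steps do not shrink, and evidence accumulates at a steady rate. That rate is proportional to $1-\delta$. The effective sample size is therefore the number of memory spans, $n(1-\delta)$.

**Proposition 3** *Suppose Assumption A holds and the logit equilibrium is unique. Define $\kappa$ by (5) with $\rho=0$. Then*
$$\lim_{\delta\to1}\ \limsup_{n\to\infty}\left|\frac{\log\mathrm{Err}_n}{n(1-\delta)}+\kappa\right|=0 .$$

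**Proof:** By Lemmas 2 and 3 and (6), the corresponding statement holds for each $\theta$, with $\sum T_n$ in place of $\mathrm{Err}_n$ and $\kappa(\hat w,\theta)$ in place of $\kappa$.

Suppose the proposition failed. Then along some sequence $\delta_l\to1$ there would be arbitrarily large $n$ at which the displayed difference exceeds a fixed positive number. Choose $n_l$ among these so large that $n_l(1-\delta_l)\to\infty$ and the hypothesis of Lemma 4 holds along $(\delta_l,n_l)$ for every rational $\theta$. It then holds for all $\theta$, because $\log\sum T_n$ is convex in $\theta$. Lemma 4 gives a contradiction. ∎

In the example of Section 3, this exponent is $\kappa\approx0.297$.

## 6 Speed and the Role of Information

There is no forgetting in this section. A difference in speed is hard to see near a rest point. The remedy is to move the rest point.

Suppose one game is played for $n$ periods, and then another game of the same size for $n$ periods. Both models carry their propensities over. For fictitious play, this means that each player applies $L$ to the average of all her past payoff vectors, including the prior.

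**Proposition 4** *Suppose the two games have no logit equilibrium in common. Suppose also that either there is rebalancing with $m\ne\lambda$, or there is none and all payoffs exceed $\lambda$. Then $\mathrm{Err}_{2n}\le Ce^{-cn}$ for some $c,C>0$.*

**Proof:** In the Appendix. ∎

Could a more elaborate design do as well when speeds are equal? Fix a number of subjects, each with $N$ actions, and a range of payoff vectors $Z=[\underline\pi,\overline\pi]^N$, where $0<\underline\pi<\overline\pi$.

An *experiment* assigns to each subject in each period a vector $\pi\in Z$, listing the payoff to each of her actions. The vector may depend on the horizon, on the whole history, and on the other subjects' current actions. It may not depend on her own current action. This covers changing games, rematching and computerised opponents. Lower bounds extend to randomised designs by conditioning on the randomisation.

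A *smooth rule* updates an interior mixed strategy $x$ to another, as a function of $x$, $\pi$, the action $i$ taken and the step $\gamma$, with
$$x^+=x+\gamma G(x,\pi,i)+O(\gamma^2).$$
Here $G$ is smooth, and the remainder is uniform on compact sets of $(x,\pi)$. The rule's expected motion is $F(x,\pi)=\sum_ix_iG(x,\pi,i)$.

Exponential fictitious play is the rule $X=L(s)$, $s^+=s+\gamma(\pi-s)$. Its expected motion is
$$F_0(x,\pi)=R(x)(\beta\pi-\log x).$$
Rebalanced reinforcement learning has $F=(\lambda/m)F_0$. We test the hypothesis that all subjects use exponential fictitious play against the hypothesis that all use a given smooth rule. Both start from $L(s_0)$, where $s_0\in Z$.

**Proposition 5** *(a) Suppose $F=F_0$ on $L(Z)\times Z$ and $n_0$ is sufficiently large. Then there are $c,C>0$ such that $\mathrm{Err}_n\ge cn^{-C}$ for every $n$ and every experiment.*

*(b) Suppose $F\ne F_0$ somewhere on $L(Z)\times Z$. Then there are two payoff vectors such that offering each in turn for $n$ periods gives $\mathrm{Err}_{2n}\le Ce^{-cn}$.*

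**Proof:** In the Appendix. ∎

The use of information can be isolated in the family
$$x=L(s),\qquad s^+=s+\gamma\Big((1-\alpha)\pi+\alpha\frac{\pi_i}{x_i}e_i-s\Big),\qquad0\le\alpha\le1 .\tag{8}$$
At $\alpha=0$ this is exponential fictitious play. At $\alpha=1$ it is the rule of Fudenberg and Levine (1998, Ch. 4), which uses no forgone payoffs. All members have the same expected motion.

**Proposition 6** *Let $n_0$ be sufficiently large. There are $c,C>0$ such that, for every experiment, every $n$ and every $\alpha$, any test between the values $0$ and $\alpha$ in (8) has error at least $cn^{-C\alpha^2}$.*

**Proof:** In the Appendix. ∎

Take $\alpha=(\log n)^{-1/2}$. At one of the two parameter values, any estimator of $\alpha$ must then miss by at least $\frac12(\log n)^{-1/2}$, with probability bounded away from zero.

## 7 Conclusions

The search proposed by Hopkins (1999) has a negative answer for one game and a positive answer for two, if the standard is an exponentially small error. Without forgetting, any single game leaves a polynomial error, whose exponent is given by (5) under Assumption A. A change of game exposes a difference in speed at an exponential rate. Under the conditions of Proposition 5, no design does this for a difference that leaves the expected motion unchanged.

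These results are asymptotic, and the upper bounds assume known parameters. The exact exponent remains open for irregular games, and for equal speeds outside the rescaled zero sum class. It is also open without rebalancing when some payoff is at most $\lambda$.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line.

Without rebalancing, choose $m_*>0$ below the least payoff, and take $m_*>\lambda$ if all payoffs exceed $\lambda$. By (2), from some fixed period onward $m^A,m^B\ge m_*$ on every history. Estimates below are uniform over such states and over $\gamma\le\frac12$.

The strategies $S$ lie in a compact set of interior points, so $p_\omega\ge c$. The probabilities $q_\omega$ have no such bound. Put $\ell_\omega=1-\log q_\omega$. Then $r^A,r^B\le C\ell_\omega$ and $E_q\ell^2\le C$. From (2),
$$|x^+-x|\le C\gamma\ell_\omega,\qquad x^+-x=\gamma r^A(e_i-x)/m^A+O(\gamma^2\ell_\omega^2).\tag{9}$$
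Now $E_q[r^A(e_i-x)]=R(x)(Ay-\lambda\log x)$. Also
$$E_q[X^+-X]=\gamma\beta R(X)A(y-v)+O(\gamma^2),\qquad \beta R(X)Av=R(X)\log X.$$
Since $f$ is bounded, and smooth near the range of $S$, we have $f(\sigma)-f(S)=O(|d|)$. This proves (3).

**Lemma 5** *Under Assumption A there is a smooth $W\ge0$, vanishing on $\mathcal E$, such that the numbers $\xi_\omega=(W(w^+)-W(w))/\gamma+W(w)$ satisfy*
$$E_q\xi\le-c\Delta+C|d|^2+C\gamma,\qquad|\xi_\omega|\le C(\sqrt\Delta+\gamma)\ell_\omega .\tag{10}$$

**Proof:** Put $\phi=f(S)$. We construct $W=W_1+W_2+W_3$, and write $\xi^k$ for the contribution of $W_k$. By (9), the Taylor remainders in $\xi^1$ and $\xi^2$ below have mean $O(\gamma)$.

We first find, for any prescribed $K$, a function $W_1$ with
$$E_q\xi^1\le-K|\phi|^2+C_K(|d|^2+\gamma).\tag{11}$$
In cases 1 and 2, take $W_1=|\phi+ad|^2$, with the sign of $a$ chosen so that $a(\mu-\mathrm{Id})\le-c|a|\,\mathrm{Id}$. By (3), the drift of $\phi$ per unit step is $O(|\phi|+|d|+\gamma)$, and that of $d$ is $(\mu-\mathrm{Id})\phi+O(|d|+\gamma)$. Therefore
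$$E_q\xi^1\le-(2c|a|-C)|\phi|^2+C_a(|\phi||d|+|d|^2+\gamma),$$
where $C$ does not depend on $a$. Large $|a|$ gives (11).

In case 3, let $\mathrm{KL}$ denote relative entropy, and take
$$W_1=a\big(\mathrm{KL}(\hat x|X)+\alpha\,\mathrm{KL}(\hat y|Y)\big),\qquad a>0.$$
The derivative of $\mathrm{KL}(\hat x|X)$ along $f(S)$ is
$$\beta(X-\hat x)\cdot A(Y-\hat y)-\mathrm{KL}(\hat x|X)-\mathrm{KL}(X|\hat x).$$
The bilinear terms of the two players cancel. This also recovers the uniqueness of the equilibrium (Hofbauer and Hopkins, 2005). We obtain
$$E_q\xi^1\le-ca|S-\hat b|^2+Ca(|S-\hat b||d|+\gamma).$$
As $|\phi|\le C|S-\hat b|$, large $a$ again gives (11).

Next take $W_2=|b-S|^2$. The drift of $b-S$ is $-(b-S)+O(|\phi|+|d|+\gamma)$, so
$$E_q\xi^2\le-\tfrac12|b-S|^2+C(|\phi|^2+|d|^2+\gamma).$$

With rebalancing, let $W_3=0$. Otherwise let $W_3=\psi(g^A)+\psi(g^B)$, where $\psi(g)=\sqrt{1+g^2}-1$ and $g^A=m^A-\bar r^A(S)$, with $g^B$ defined similarly. For either player, $g^+=(1-\gamma)g+\gamma h$, where
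$$h=r-\bar r(S)-\frac{\bar r(S^+)-\bar r(S)}{\gamma},\qquad|h|\le C\ell_\omega,\qquad E_qh=O(|\phi|+|d|+\gamma).$$
Put $g_t=g+t(h-g)$. For $0\le t\le\frac12$ we have $|h-g|\le2|h-g_t|$, and hence $\psi''(g_t)(h-g)^2\le8(1+h^2)$. This player's contribution to $\xi^3$ is therefore
$$\frac{\psi(g_\gamma)-(1-\gamma)\psi(g)}\gamma=\psi'(g)h+\frac1{\sqrt{1+g^2}}-1+O(\gamma(1+h^2)).$$
Since $|\psi'(g)|\le\min(|g|,1)$, its mean is at most $-c\min(g^2,1)+C(|\phi|^2+|d|^2+\gamma)$. The left side is 1-Lipschitz in $h$ and bounded at $h=0$, so its absolute value is at most $C\ell_\omega$.

By regularity,
$$\Delta\le C\Big(|b-S|^2+|d|^2+\sum_{\text{players}}\min(g^2,1)\Big),$$
with the last sum omitted under rebalancing. Taking $K$ large proves the first part of (10).

By (9), $|\xi^1_\omega|+|\xi^2_\omega|\le C\ell_\omega$. This gives the second part away from $\mathcal E$. Near $\mathcal E$ it follows from Taylor's formula, because $W$ and $\nabla W$ vanish on $\mathcal E$. ∎

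**Proof of Lemma 1.** We use a standard theorem (Kučera, 1972). Let $\Gamma$ and $\Xi$ be positive semidefinite. Suppose that, for every eigenvalue of $J$ with nonnegative real part,

- no left eigenvector $\zeta$ has $\zeta\Gamma=0$ (stabilisability), and
- no right eigenvector $z$ has $\Xi z=0$ (detectability).

Then $\Xi+J^T\Pi+\Pi J-\Pi\Gamma\Pi=0$ has a unique positive semidefinite solution. It is also the unique symmetric solution for which $J-\Gamma\Pi$ is stable.

*Stabilisability.* Suppose $\zeta J=\nu\zeta$, with $\operatorname{Re}\nu\ge0$ and $\zeta\Gamma=0$. Then $\zeta G_\omega=0$ for all $\omega$. Hence $\zeta J=\zeta(J_0+\frac\rho2\mathrm{Id})$, where $J_0=\sum p_\omega\,\partial G_\omega/\partial w$.

Differentiating (1) and (2) shows that $J_0$ is block diagonal with scalar blocks. These are $-1$ on the coordinates $b,m^A,m^B$, then $-(\bar r^A+\lambda)/m^A$ on $x$, and $-(\bar r^B+\lambda)/m^B$ on $y$. Since $-1+\rho/2<0$, the vector $\zeta$ involves only $x$ and $y$. Its real and imaginary parts each satisfy
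$$\frac{r^A}{m^A}\,\zeta^A\cdot(e_i-\hat x)+\frac{r^B}{m^B}\,\zeta^B\cdot(e_j-\hat y)=0\quad\text{for all }i,j.$$
Choose $i$ and $j$ to maximise $\zeta^A_i$ and $\zeta^B_j$. Both terms are then nonnegative, so both vanish. Thus $\zeta^A$ and $\zeta^B$ are constant vectors, and $\zeta$ is zero on the tangent space.

Part (a) follows by taking $\Xi=\theta(1-\theta)I+\mathrm{Id}$. The solution is positive definite because $\Xi$ is, and it has $\operatorname{Ric}(\Pi)=-\mathrm{Id}$.

*Detectability.* Let $J_q$ be the derivative of $\sum q_\omega G_\omega$, and let $H\ge0$ be the Hessian of $W$, both at $\hat w$. Let $\gamma\to0$ in (10) and compare terms of second order. For real $z$,
$$z^THJ_qz+\tfrac12z^THz\le-c|z|^2+Cz^TIz .$$
Suppose $Jz=\nu z$ and $Iz=0$, with $z\ne0$ complex. Then $Jz=(J_q+\frac\rho2\mathrm{Id})z$. Applying the inequality to the real and imaginary parts of $z$ gives
$$\big(\operatorname{Re}\nu+\tfrac{1-\rho}2\big)z^*Hz<0,$$
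so $\operatorname{Re}\nu<0$. The theorem, with $\Xi=\theta(1-\theta)I$, now supplies $\Pi^*$.

Conjugation by $\left(\begin{smallmatrix}\mathrm{Id}&0\\\Pi^*&\mathrm{Id}\end{smallmatrix}\right)$ makes (4) block triangular, with diagonal blocks $J-\Gamma\Pi^*$ and $-(J-\Gamma\Pi^*)^T$. This gives the trace formula. The derivative of $\operatorname{Ric}$ at $\Pi^*$ is invertible because $J-\Gamma\Pi^*$ is stable, so the implicit function theorem gives differentiability in $\theta$.

Finally, suppose $\operatorname{tr}(\Gamma\Pi^*)=0$. Then $\Pi^*G_\omega=0$ for all $\omega$, and the Riccati equation gives $G_\omega^TIG_\omega=0$. Both models would then respond identically to every outcome, to first order:
$$\beta R(\hat x)A(e_j-\hat y)=r^A(e_i-\hat x)/m^A\quad\text{for all }i,j.$$
The left side does not depend on $i$. The first coordinate of the right side is positive for $i=1$ and negative for $i=2$, a contradiction. ∎

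**A one-period calculation.** Put $t_\omega=p_\omega^\theta q_\omega^{1-\theta}$. For a function $V$ of the state, define
$$\Lambda_\gamma[V](w)=\log\sum_\omega t_\omega\exp\Big(-\frac{V(w^+)-V(w)}\gamma-\rho V(w)\Big).$$
This is convex in $V$, and
$$\sum_\omega t_\omega e^{-V(w_n)/\gamma_n}=e^{\Lambda_{\gamma_n}[V](w_{n-1})}\,e^{-V(w_{n-1})/\gamma_{n-1}} .\tag{12}$$
Let $z=w-\hat w$ and $V=\frac12z^T\Pi z$. Near $\hat w$,
$$t_\omega=\theta p_\omega+(1-\theta)q_\omega-\theta(1-\theta)\frac{(p_\omega-q_\omega)^2}{2p_\omega}+O(|z|^3),$$
$$\frac{V(w^+)-V(w)}\gamma=z^T\Pi G_\omega+\frac\gamma2G_\omega^T\Pi G_\omega+O(\gamma|z|+\gamma^2).$$
Since $\sum p_\omega G_\omega=0$ at $\hat w$, expanding the exponential gives
$$\Lambda_\gamma[V]=-\tfrac12z^T\operatorname{Ric}(\Pi)z-\tfrac\gamma2\operatorname{tr}(\Gamma\Pi)+O(|z|^3+\gamma|z|+\gamma^2).\tag{13}$$

The next lemma applies to any two laws on histories.

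**Lemma 6** *Let $V_n\ge0$ be a function of the first $n$ outcomes, and let $c,\eta>0$ and $k\ge0$. Suppose that for $n>n_1$, whenever $V_{n-1}<\eta$,*
$$\sum_\omega t_\omega e^{-V_n/\gamma_n}\ge e^{cV_{n-1}-k\gamma_n}\,e^{-V_{n-1}/\gamma_{n-1}} .$$
*Suppose $\gamma_{n_1}$ is so small that $k\gamma_{n_1}\le c\eta/2$ and the factors in (14) are positive. Put $h_n=\max\{e^{-V_n/\gamma_n}-e^{-\eta/\gamma_n},0\}$. Then*
$$T_n\{V_l<\eta\text{ for }n_1\le l\le n\}\ \ge\ \Big(\sum T_{n_1}h_{n_1}\Big)\prod_{l=n_1+1}^n\Big(e^{-k\gamma_l}-e^{-\eta/(2\gamma_{l-1})}\Big).\tag{14}$$

**Proof:** Suppose $V_{n-1}<\eta$. Because $\sum t_\omega\le1$ and $\gamma_n\le\gamma_{n-1}$,
$$\sum_\omega t_\omega h_n\ge e^{cV_{n-1}-k\gamma_n}e^{-V_{n-1}/\gamma_{n-1}}-e^{-\eta/\gamma_{n-1}}.$$
If $V_{n-1}\ge\eta/2$, the right side is at least $h_{n-1}$. If $V_{n-1}<\eta/2$, it is at least $(e^{-k\gamma_n}-e^{-\eta/(2\gamma_{n-1})})e^{-V_{n-1}/\gamma_{n-1}}$. In both cases it is at least $h_{n-1}$ times the $n$th factor in (14). Iterate, noting that $h_n\le1$ and that $h_n=0$ unless $V_n<\eta$. ∎

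**Lemma 7** *Let $U$ be a neighbourhood of $\hat w\in\mathcal E$. Without forgetting, there are arbitrarily long histories that end in $U$. With forgetting, some history ends in $U$ whenever $\delta$ is close enough to one.*

**Proof:** We construct the history in three stages, treating the two players alike. Durations are measured in units of $\tau$. Let $l=-\log\min_ix_i$. By (2), $l^+\le l+C\gamma r^A$.

The first stage is needed only without forgetting. Each player takes her most probable action under $\sigma$, until $\gamma$ is as small as we wish. Reinforcements are bounded during this stage. At its end, $m^A\le C$ and $l\le C\log(1/\gamma)$. With forgetting these bounds hold initially.

In the second stage, the first player always takes an action with $x_i\le\hat x_i$. Fix a small $\eta>0$. Over a fixed duration $T$, Gronwall's inequality gives $l\le C_T\log(1/\gamma)$. So for small $\gamma$, no probability rises by more than $\eta$ in one period. Probabilities of actions not taken fall. Thus any action that has been taken satisfies $x_i\le\hat x_i+\eta$ from then on.

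An action never taken has $x_i\le Ce^{-cT}$ at the end of this duration. With rebalancing, this is because $x_i$ shrinks by a factor $e^{-c\gamma}$ or better each period. Without it, $m^Ax_i$ shrinks by the factor $1-\gamma$. For a suitable fixed $T$ we therefore reach $x_i\le\hat x_i+\eta$ for all $i$. Now $x=\hat x+O(\eta)$, so reinforcements are bounded and these inequalities persist. Continue until $m^A,m^B\le C$, where $C$ does not depend on $\eta$ or $\gamma$.

In the third stage, draw outcomes independently from $\hat x\otimes\hat y$. The associated differential equation leaves the set $\{\sigma=\hat b\}$ invariant. On that set it is $\dot w=\hat w-w$. Choose a duration long enough to bring these solutions well inside $U$, then choose $\eta$ small, and then $\gamma$ small. Continuous dependence and the finite-horizon approximation theorem (Benveniste et al., 1990) show that some realisation ends in $U$. ∎

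**Proof of Lemma 2.** Put $V=\frac12z^T\Pi z$ and $k=\frac12\operatorname{tr}(\Gamma\Pi)+\varepsilon/2$. By (13), for small $\eta$ and $\gamma$ the set $\{V<\eta\}$ lies in $U$, and on it $\Lambda_\gamma[V]\ge cV-k\gamma$. By (12), Lemma 6 applies.

Lemma 7 provides $n_1$ with $\gamma_{n_1}$ small and $h_{n_1}>0$ on some history. Every history has positive weight. For small steps, the $l$th factor in (14) is at least $e^{-(k+\varepsilon/2)\gamma_l}$. ∎

**Proof of Lemma 3.** *Step 1: a global inequality.* Let $V^-=-\varepsilon_0W$. We claim that for small $\varepsilon_0>0$,
$$\exp\Lambda_\gamma[V^-]\le\sum_\omega t_\omega e^{\varepsilon_0\xi_\omega}\le1-c\Delta+C\gamma .\tag{15}$$
The first inequality holds because $W\ge0$ and $\rho\le1$. For the second, note that
$$\sum t_\omega\le1-c|p-q|^2,\qquad|d|\le C|p-q|,\qquad|t_\omega-q_\omega|\,\ell_\omega\le C|p_\omega-q_\omega| .$$
The last bound follows from smoothness if $q_\omega\ge p_\omega/2$. Otherwise its left side is bounded and $|p_\omega-q_\omega|\ge c$.

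By (10), $\sum t_\omega\xi_\omega^2e^{\varepsilon_0|\xi_\omega|}\le C(\Delta+\gamma^2)$ for small $\varepsilon_0$, since $t_\omega\le q_\omega^{1-\theta}$. Using $e^s\le1+s+s^2e^{|s|}$, the middle term of (15) is at most
$$1-c|p-q|^2+\varepsilon_0\Big(-c\Delta+C|p-q|^2+C\gamma+C|p-q|(\sqrt\Delta+\gamma)\Big)+C\varepsilon_0^2(\Delta+\gamma^2).$$
This proves (15) when $\varepsilon_0$ is small.

*Step 2: the sharp constant.* Near each $\hat w$, put $V^*=\frac12z^T(\Pi^*-t\Psi)z$, with $t>0$ small. By (6) and (13), on a ball $|z|\le r_1$ and for small $\gamma$,
$$\Lambda_\gamma[V^*]\le-c|z|^2-\gamma(\kappa(\hat w,\theta)-\varepsilon).\tag{16}$$
Given $\eta>0$ and $r_2<r_1/2$, choose a smooth $\chi$ with values in $[0,1]$ that equals one near $z=0$, vanishes for $|z|\ge r_2$, and has $|\nabla\chi|\le\eta/|z|$. A slowly varying function of $\log|z|$ will do. Put $V=\chi V^*+(1-\chi)V^-$ on each ball, and $V=V^-$ elsewhere.

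On the balls, $\Lambda_\gamma[V]=\Lambda_0[V]+O(\gamma)$, where
$$\Lambda_0[V]=\log\sum_\omega t_\omega e^{-\nabla V\cdot G_\omega}-\rho V .$$
This expression is convex in $(V,\nabla V)$, and its derivative in $\nabla V$ is $O(|z|+|\nabla V|)$. Both $V^*$ and $V^-$ have $\Lambda_0\le-c|z|^2$. Their gradients are $O(|z|)$, and
$$\nabla V=\chi\nabla V^*+(1-\chi)\nabla V^-+O(\eta|z|).$$
Hence $\Lambda_0[V]\le-(c-C\eta)|z|^2$. Fix $\eta$ small.

At a state outside the balls, a term of $\exp\Lambda_\gamma[V]$ differs from the corresponding term for $V^-$ only if $w^+$ lands in the support of some $\chi$. In that case $m^A$ and $m^B$ are bounded, and (2) and (9) force $\gamma\ell_\omega\ge cr_1$. Since $|V-V^-|\le Cr_2^2$, such a term is at most
$$q_\omega^{1-\theta}\exp\big(C(\varepsilon_0+r_2^2/r_1)\ell_\omega\big)\le Cq_\omega^{(1-\theta)/2}=O(\gamma),$$
provided $\varepsilon_0$ and then $r_2$ were chosen small.

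Thus $\Lambda_\gamma[V]\le-c\Delta+C\gamma$ everywhere, while (16) applies to $V$ on a neighbourhood of $\mathcal E$. Outside that neighbourhood $\Delta$ is bounded below. So for all small $\gamma$ and all states,
$$\Lambda_\gamma[V]\le-c\Delta-\gamma(\kappa_\theta-\varepsilon).\tag{17}$$

*Step 3: iteration.* The function $V$ need not be negative, so we return to $V^-$ near the horizon $n$. For a small constant $a>0$, put
$$s_k=\min\{1,a(\tau_n-\tau_k)\},\qquad V_k=s_kV+(1-s_k)V^- .$$
Since $|V-V^-|\le C\Delta$, we have $|V_k-V_{k-1}|/\gamma_{k-1}\le Ca\Delta$. By convexity, (12), (15) and (17),
$$\sum_\omega t_\omega e^{-V_k(w_k)/\gamma_k}\le\exp\Big(-c\Delta-\gamma_k(\kappa_\theta-\varepsilon)+C\gamma_k\mathbf 1_{\{s_k<1\}}\Big)\,e^{-V_{k-1}(w_{k-1})/\gamma_{k-1}},$$
where $\Delta$ and $\kappa_\theta$ are evaluated at $w_{k-1}$.

This holds from some fixed period onward, and the finitely many histories up to that period contribute a constant. The steps with $s_k<1$ sum to at most $1+1/a$. At the horizon, $V_n=V^-\le0$. Iterating the inequality proves the lemma. ∎

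**Proof of Lemma 4.** This is the usual change of measure (Dembo and Zeitouni, 1998). The upper bound follows from $\min(P_n,Q_n)\le T_n$.

For the lower bound, let $\mathcal L=\log(P_n/Q_n)$, and normalise $T_n$ to a probability. Markov's inequality, with the hypothesis applied at values on either side of $\theta$, shows that $\mathcal L/\tau_n\to-k'(\theta)$ in this probability. Also
$$\min(P_n,Q_n)=T_n\exp\big(-\max\{\theta\mathcal L,-(1-\theta)\mathcal L\}\big).$$
Therefore
$$\liminf\frac1{\tau_n}\log\sum\min(P_n,Q_n)\ge-k(\theta)-\max\{-\theta k'(\theta),(1-\theta)k'(\theta)\}.$$
The function $k$ is concave, by Hölder's inequality. If $k'$ has a zero, use that value of $\theta$. If $k'<0$ throughout, let $\theta\downarrow0$. Concavity keeps $k'(\theta)$ bounded, so the last term vanishes. If $k'>0$ throughout, let $\theta\uparrow1$. ∎

In the remaining proofs, $P$ and $p$ refer to exponential fictitious play, and $Q$ and $q$ to its rival. The vector $d_k$ is the difference between their strategies after $k$ periods.

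**Lemma 8** *Let $h,d_0,c_0,C_0$ be positive constants. Suppose that for each large $n$ there is a window of $\lfloor hn\rfloor$ periods ending before $2n$, together with a unit vector $\zeta$, both determined by the history at the start of the window. Suppose that within the window, whenever $|d_{k-1}|\le d_0$,*
$$|d_k-d_{k-1}|\le C_0/n,\qquad E_q[\zeta\cdot(d_k-d_{k-1})]\ge c_0/n .$$
*Then $\mathrm{Err}_{2n}\le Ce^{-cn}$.*

**Proof:** We may assume $d_0<c_0h/8$. Either $|d|>d_0/2$ throughout the first half of the window, or there is a first time in that half at which $|d|\le d_0/2$.

In the latter case, suppose $|d|$ stays at most $d_0$ for the rest of the window. Then $\zeta\cdot d$ changes by at most $2d_0$, while its accumulated drift is at least $c_0h/2-o(1)$. By Azuma's inequality for the stopped martingale, this has $Q$-probability at most $e^{-cn}$. Otherwise $|d|$ climbs from $d_0/2$ to $d_0$, which takes at least $cn$ periods.

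So for some $c_1>0$, the event $\mathcal A=\{\sum_{k<2n}|d_k|^2\ge c_1n\}$ has $Q_{2n}(\mathcal A^c)\le e^{-cn}$. In each period $\sum_\omega\sqrt{p_\omega q_\omega}\le e^{-c|d|^2}$. Hence
$$\sum\sqrt{P_{2n}Q_{2n}}\,\exp\Big(c\sum_{k<2n}|d_k|^2\Big)\le1 ,$$
and the contribution of $\mathcal A$ to the error is also exponentially small. ∎

**Proof of Proposition 4.** Let $f_1,f_2$ be the vector fields of the two games. Equation (3) holds in each half of the session with the corresponding field. The strategies $S$ remain in a compact set of interior points, on which $|f_1|+|f_2|\ge c$.

Fix a small $h$. At period $n-\lfloor hn\rfloor$, choose a game and a player whose component of that game's field at $S$ has norm at least $c/4$. Use the window just before the switch if this is the first game, and the window just after it otherwise. Over both windows $S$ moves by $O(h)$.

By (3), that player's component of $d$ has drift equal to her component of the field multiplied by $\lambda/m^A-1$ or $\lambda/m^B-1$, up to $O(|d|+\gamma)$. This multiplier has a fixed sign and is bounded away from zero. When $|d|$ is small, the increments are $O(1/n)$ by (9). Lemma 8 applies. ∎

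**Proof of Proposition 5.** (a) For each subject, let $D$ be the projection of $\lambda\log x-s$ on the vectors that sum to zero. Here $x$ follows the rival rule, and $s\in Z$ is the score under fictitious play.

The set $L(Z)$ is the closure of its interior. So $F-F_0$ vanishes there together with its derivative in $x$, and it is $O(|D|^2)$ for small $D$. Along $F_0$, the projection of $\lambda\log x$ moves with velocity equal to the projection of $\pi-\lambda\log x$.

Condition on the history and on the other subjects' current actions. This fixes $\pi$, which cancels, and leaves
$$E_q[D^+-D]=-\gamma D+O(\gamma|D|^2+\gamma^2),\qquad|D^+-D|\le C\gamma .$$
Put $V=K\sum_{\text{subjects}}|D|^2$, with $K$ so large that $\mathrm{KL}(q|p)\le V/2$. For $V$ below some $\eta>0$ and for small $\gamma$,
$$E_qV^+\le(1-\tfrac74\gamma)V+k\gamma^2 ,\tag{18}$$
where $k$ is a constant. Jensen's inequality now gives
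$$\log\sum_\omega\sqrt{p_\omega q_\omega}\,e^{-V_n/\gamma_n}\ge-\tfrac12\mathrm{KL}(q|p)-\frac{E_qV_n}{\gamma_n}\ge-\frac{V_{n-1}}{\gamma_{n-1}}+\tfrac12V_{n-1}-k\gamma_n .$$
No constant depends on the experiment.

For large $n_0$, apply Lemma 6 with $\theta=\frac12$, $n_1=0$ and $V_0=0$. The terms $e^{-\eta/(2\gamma_l)}$ are summable, so $\sum\sqrt{P_nQ_n}\ge ce^{-k\tau_n}$. Now use (7).

(b) Choose $\pi^0,\pi^1\in Z$ such that $F(L(\pi^0),\pi^1)\ne F_0(L(\pi^0),\pi^1)$. Offer $\pi^0$ first and then $\pi^1$. During the $\lfloor hn\rfloor$ periods after the switch, the fictitious play strategy is within $O(h)+o(1)$ of $L(\pi^0)$. For small $h$ and $d_0$, Lemma 8 applies, with $\zeta$ in the direction of the difference between the two expected motions. ∎

**Proof of Proposition 6.** Let $D$ be the difference between the scores (8) for the values $\alpha$ and $0$. Then, exactly,
$$D^+=(1-\gamma)D+\gamma\alpha\Big(\frac{\pi_i}{x_i}e_i-\pi\Big).$$
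The last bracket has mean zero under $q$, and it is bounded while $D$ is. So (18) holds with $k=C\alpha^2$, and with $K$ and $\eta$ independent of $\alpha$. The rest of the proof of Proposition 5(a) gives $\sum\sqrt{P_nQ_n}\ge ce^{-C\alpha^2\tau_n}$, with $c$ independent of $\alpha$. Inequality (7) completes the proof. ∎
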